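# A Simpler Hybrid Protocol and Convergence Proof for Multiple Fixed-Wing Aircraft with a Common Clock

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the main theorem of Garg and Panagou (arXiv:1806.07328), which states that their hybrid control law brings any number of input-constrained aircraft to their goals. That theorem is false for the law as printed, and we give a two-aircraft counterexample. We prove its conclusion for a different law, with the same model, sensing radius and separation assumptions, using three elementary lemmas. The new law needs no messages, but it needs a common clock and moves the aircraft one at a time. It respects the input bounds and switches finitely often. It is collision-free under an additional condition on the initial separations. We show that, without some such condition, no control law can guarantee safety.

## I. Introduction

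A fixed-wing aircraft can neither stop nor turn sharply, which makes it difficult to guarantee both separation and arrival for a large group. Hybrid maneuvers for conflict resolution were studied in [2]. The roundabout policy of [3] gives each vehicle a reserved disc in which it can wait by circling; its safety is proved, while its liveness is assessed probabilistically. Safety with limited sensing or communication is treated in [4, 5]. The predictive scheme of [6] also has a Lyapunov-type convergence guarantee, but it requires equilibria, which an aircraft does not have.

Garg and Panagou [1] propose a five-mode automaton. Their main result, [1, Theorem 3], asserts that every agent reaches its goal under this automaton, and they also claim safety. Their analysis uses eight lemmas, two auxiliary theorems and a stability theorem for switched systems [7]. It includes a case analysis of switching surfaces and an induction on the number of agents.

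**We do not prove the theorem for their automaton, because that statement is false.** We keep their problem and replace the automaton. The contributions are as follows.

1. Under the hypotheses of [1], and given a common clock, we construct a protocol that brings every agent to its goal in finite time, with admissible inputs and finitely many switches. It is safe if the initial states also satisfy Assumption 3 below (Theorem 1).
2. We show that the law of [1] can fail to converge (Proposition 1), and that the hypotheses of [1] allow initial states from which no law is safe (Proposition 2).

The simplification comes from one observation. If all aircraft circle in phase, their relative positions equal the relative positions of their circle centers, even when the circles overlap. A center can stop, reverse and move slowly in any direction. It therefore suffices to move one point at a time among stationary discs, and no Lyapunov function or analysis of switching surfaces is needed.

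Several ingredients are borrowed. Waiting by circling is used in [3], and circle centers and phase synchronization are standard in collective motion [8]. Recovering the inputs from the position curve is differential flatness [9]. Following a segment with detours along obstacle boundaries is the Bug2 strategy [10]. Solomon and Halperin [11] use such detours to move discs one at a time with global information. Time division by label is a standard scheduling device. Temporary goals and cubic transition profiles appear in [1].

Section II states the problem. Sections III and IV define and analyze the modes. Section V gives the switching logic and the main theorem. Section VI contains the counterexamples, and Section VII concludes.

## II. Modeling and Problem Statement

### A. System Description

Agent $i\in\{1,\dots,N\}$ has position $\mathbf r_i=(x_i,y_i)$ in the obstacle-free plane, heading $\theta_i$ and goal $\mathbf r_{gi}$. It obeys

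$$\dot x_i=v_i\cos\theta_i,\qquad \dot y_i=v_i\sin\theta_i,\qquad \dot\theta_i=\omega_i, \tag{1}$$

$$v_{min}\le v_i\le v_{max},\qquad |\omega_i|\le\omega_{max}, \tag{2}$$

where $0<v_{min}<v_{max}$. The inputs are *admissible* if they satisfy (2), $v_i$ is continuous, and both are continuously differentiable except at finitely many instants, where $\omega_i$ may jump. The agent has *reached its goal* if, from some time on, it flies around the circle centered at $\mathbf r_{gi}$ of radius

$$r_c=\frac{v_{min}+v_{max}}{2\omega_{max}}.$$

The motion is *safe* if $\|\mathbf r_i(t)-\mathbf r_j(t)\|\ge d_m$ for all $i\neq j$ and $t\ge0$, where $d_m>0$ is given.

Each agent knows its own label, state and goal in a common frame, and the time elapsed since the common start. It senses the positions of its *neighbors*, the other agents within distance $R_c$. It does not know $N$, the other goals, or the size of the configuration.

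We take $\theta_i(0)\in(-\pi,\pi]$. The following conditions refer to all pairs $i\ne j$. The first two are those of [1].

**Assumption 1.** $\|\mathbf r_{gi}-\mathbf r_{gj}\|>R_c+2r_c$.

**Assumption 2.** $\|\mathbf r_i(0)-\mathbf r_j(0)\|>R_c$.

**Assumption 3.** $\|\mathbf r_i(0)-\mathbf r_j(0)\|\ge d_m+2r_c\min\{2,\,|\theta_i(0)-\theta_j(0)|\}$.

**Remark 1.** Assumption 3 is used only for safety. Given (3) below, it follows from Assumption 2 if the initial headings agree or if $R_c\ge d_m+4r_c$. It also holds in the ten-agent simulation of [1], where the initial distances are at least $20$ and $d_m+4r_c=12.41$.

### B. Problem Statement

We seek admissible inputs, computed by each agent from the information above, under which the motion is safe and every agent reaches its goal.

### C. Parameter Bounds

The parameter bounds [1, Eqs. (4), (5)] give

$$\frac{v_{min}}{\omega_{max}}\ge\frac{d_m}{2},\qquad h:=R_c-d_m>0. \tag{3}$$

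Hence $2r_c>d_m$, and Assumption 1 implies

$$\|\mathbf r_{gi}-\mathbf r_{gj}\|>2d_m\qquad(i\ne j). \tag{4}$$

Since $v_{min}<r_c\omega_{max}<v_{max}$, we can fix $\Omega\in(0,\omega_{max})$ with $V:=r_c\Omega\in(v_{min},v_{max})$. Choose $\mu\in(0,1)$ small enough, and then $\tau>0$ large enough, that

$$(1-\mu)V\ge v_{min},\qquad (1+\mu)V\le v_{max},\qquad \frac{1+\mu}{1-\mu}\,\Omega\le\omega_{max}, \tag{5}$$

$$\frac{3\pi}{2\tau}\le\mu\Omega,\qquad \frac{3h}{2\tau}\le\mu V,\qquad \frac1{\tau^2}\Big(6h+\frac{9h^2}{4d_m}\Big)\le\mu\Omega V. \tag{6}$$

These constants are common to all agents. They do not depend on $N$, the initial states or the goals.

### D. Notations

We write $\boldsymbol\eta(\psi)=(\cos\psi,\sin\psi)$, $\boldsymbol\nu(\psi)=(-\sin\psi,\cos\psi)$ and $\mathbf e=(1,0)$. Let $\sigma(s)=3s^2-2s^3$ on $[0,1]$, and $\sigma(s)=1$ for $s\ge1$. Then $\sigma'(0)=\sigma'(1)=0$, and on $[0,1]$ we have $0\le\sigma'\le 3/2$ and $|\sigma''|\le6$.

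### E. Design Overview

In every mode, agent $i$ flies the curve

$$\mathbf r_i(t)=\mathbf c_i(t)-r_c\,\boldsymbol\nu(\psi_i(t)),\qquad \psi_i(t)=\Omega t+\big(1-\sigma(t/\tau)\big)\theta_i(0). \tag{7}$$

It does so by applying the inputs computed from this curve,

$$v_i=\|\dot{\mathbf r}_i\|,\qquad \omega_i=\frac{\det(\dot{\mathbf r}_i,\ddot{\mathbf r}_i)}{\|\dot{\mathbf r}_i\|^2}. \tag{8}$$

The modes prescribe only the motion of the *center* $\mathbf c_i$, which starts at $\mathbf a_i:=\mathbf r_i(0)+r_c\boldsymbol\nu(\theta_i(0))$. For $t\ge\tau$ all phases $\psi_i$ equal $\Omega t$, so

$$\mathbf r_i(t)-\mathbf r_j(t)=\mathbf c_i(t)-\mathbf c_j(t)\qquad(t\ge\tau). \tag{9}$$

| Mode | Motion of the center | When |
|---|---|---|
| Synchronize | Fixed | During $[0,\tau]$ |
| Hold | Fixed | While waiting, or at the goal |
| Advance | Travels to a target | In the agent's own time slot |
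| Inspect | Loops around the target | On arrival at the target |
| Return | Retraces its path | After a failure |

*Table 1. Modes of the protocol.*

## III. Modes of the Hybrid System

### A. Synchronize and Hold

In both modes $\mathbf c_i$ is constant. In Hold the agent circles its center at radius $r_c$, with inputs $(V,\Omega)$.

In the other modes the center moves by *steps*. A step is a segment, or a circular arc of radius $d_m$, of length $\ell\in(0,h]$. If $\gamma$ is its arc-length parametrization and it starts at time $t_s$, then

$$\mathbf c_i(t)=\gamma\big(\ell\,\sigma((t-t_s)/\tau)\big),\qquad t_s\le t\le t_s+\tau. \tag{10}$$

Each straight or circular piece of a route is traversed in steps of length $h$, of which the last may be shorter.

The remaining three modes make up an *attempt* by agent $i$, with a *target* $\mathbf p$ and a *budget* of $K$ steps. All other agents Hold during an attempt. For $j\ne i$, let $B_j$ be the open disc of radius $d_m$ about $\mathbf c_j$. A path *enters* $B_j$ if it has a point outside $B_j$ and a later point inside $B_j$.

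### B. Advance

The center follows the segment $S$ from its starting point to $\mathbf p$. An *entry point* of $B_j$ is a point of $S\cap\partial B_j$ immediately after which $S$ runs inside $B_j$. At an entry point, the center follows $\partial B_j$ counterclockwise to the other end of the chord, and resumes along $S$.

The attempt instead *fails* at that entry point if $\mathbf p\in B_j$, or if it is an entry point of two discs.

### C. Inspect

From $\mathbf p$, the center goes straight to $\mathbf p+d_m\mathbf e$, once around the circle of radius $d_m$ about $\mathbf p$, and straight back to $\mathbf p$. If this loop is completed, the attempt *succeeds* and the agent Holds with center $\mathbf p$.

### D. Return

Before each step of Advance or Inspect, the agent checks whether that step would enter some $B_j$, and whether it has already made $K$ steps. In either case the attempt *fails* and the step is not taken.

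After any failure, the center retraces the steps of the attempt in reverse. The agent then Holds with the center where it started.

**Remark 2.** These rules use only local information. A step can meet the closure of $B_j$ only if, at its start, $\|\mathbf c_i-\mathbf c_j\|\le h+d_m=R_c$. By (9), agent $j$ is then a neighbor, and agent $i$ obtains its center as $\mathbf c_j=\mathbf c_i+\mathbf r_j-\mathbf r_i$.

## IV. Analysis of Individual Control Laws

### A. Input Bounds

**Lemma 1.** *Suppose Synchronize is followed by any sequence of steps and Hold intervals. Then the inputs (8) produce the trajectory (7) and satisfy (2). The speed is continuous, and both inputs are smooth within each of these intervals.*

*Proof.* On $[0,\tau]$ we have $\dot{\mathbf r}_i=r_c\dot\psi_i\,\boldsymbol\eta(\psi_i)$, and $|\dot\psi_i-\Omega|\le\mu\Omega$ by (6). Thus $v_i=r_c\dot\psi_i$ and $\omega_i=\dot\psi_i$, which satisfy (2) by (5).

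For $t>\tau$,

$$\dot{\mathbf r}_i=\dot{\mathbf c}_i+V\boldsymbol\eta(\Omega t),\qquad \ddot{\mathbf r}_i=\ddot{\mathbf c}_i+\Omega V\boldsymbol\nu(\Omega t).$$

Since $\|\gamma'\|=1$ and $\|\gamma''\|\le1/d_m$, equations (10) and (6) give $\|\dot{\mathbf c}_i\|\le\mu V$ and $\|\ddot{\mathbf c}_i\|\le\mu\Omega V$. Therefore

$$|v_i-V|\le\mu V,\qquad |\omega_i|\le\frac{\|\ddot{\mathbf r}_i\|}{\|\dot{\mathbf r}_i\|}\le\frac{1+\mu}{1-\mu}\,\Omega,$$

and (2) again follows from (5).

The velocity of (7) is nonzero and smooth within each interval. It is continuous at the junctions because $\sigma'(0)=\sigma'(1)=0$. Its length is $v_i$, and its direction turns at rate $\omega_i$. The curve starts at $\mathbf r_i(0)$ with direction $\theta_i(0)$, so it is the solution of (1). ∎

### B. Safety of an Attempt

Call a target of agent $i$ *free* if it is at distance at least $2d_m$ from every $\mathbf c_j$ with $j\ne i$. Between attempts, call an agent *isolated* if its center is at distance at least $2d_m$ from every other center.

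**Lemma 2.** *(a) If an attempt starts outside $B_j$, the moving center stays outside $B_j$. (b) A successful attempt leaves its agent isolated. An isolated agent is still isolated after any attempt by any agent.*

*Proof.* No executed step of Advance or Inspect enters $B_j$. So in these modes, once the center is outside $B_j$, it stays outside. Return only revisits earlier points. This proves (a).

Suppose the attempt succeeds, and fix $j\neq i$. The Inspect circle contains two points at distance $2d_m$, so one of its points lies outside $B_j$. Hence the loop ends outside $B_j$. The loop starts where it ends, so all of it lies outside $B_j$.

Applied to $\mathbf p$, this gives $\|\mathbf c_j-\mathbf p\|\ge d_m$. Applied to the point of the circle nearest to $\mathbf c_j$, it then gives $\|\mathbf c_j-\mathbf p\|-d_m\ge d_m$. Thus a success moves one center to a free target, while a failure leaves all centers where they were. This proves (b). ∎

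### C. Success of an Attempt

**Lemma 3.** *An attempt succeeds if its target is free, every disc that $S$ enters belongs to an isolated agent, and*

$$K\ge\frac{\operatorname{length}(S)+(2\pi N+2)d_m}{h}+2N+2. \tag{11}$$

*Proof.* We exclude each cause of failure. Since $\mathbf p$ is free, the Inspect loop, including $\mathbf p$ itself, meets no disc. The closed disc of an isolated agent meets no other open disc. Hence no two discs share an entry point, and no arc of Advance meets a disc. Each straight piece of Advance ends at the next entry point or at $\mathbf p$, so it enters no disc.

Progress along $S$ is monotone, so each disc is rounded at most once. The route therefore consists of at most $N-1$ arcs, at most $N$ straight pieces, and the three pieces of Inspect. Its length is at most $\operatorname{length}(S)+(2\pi N+2)d_m$. A piece of length $L$ takes at most $L/h+1$ steps, so (11) makes the budget sufficient. ∎

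## V. Switching Logic and Convergence to Goal

### A. Switching Logic

After Synchronize, time is divided into consecutive *slots* $n=1,2,\dots$, where slot $n$ has duration $2n^3\tau$. The slots belong, in order, to the labels

$$1;\quad 1,2;\quad 1,2,3;\quad 1,2,3,4;\quad\dots$$

A slot whose label exceeds $N$ is idle. Every agent owns infinitely many slots and can identify them without knowing $N$.

The owner of slot $n$ makes one attempt, with budget $K=n^3$, while all other agents Hold. The attempt fits in the slot, including a possible Return. A mode that would contain no step is skipped.

### B. Temporary Goal Assignment

In its successive slots, agent $i$ alternates between two kinds of target, starting with the first:

- its goal $\mathbf r_{gi}$;
- the *temporary goal* $\mathbf a_i+n^2d_m\mathbf e$, where $n$ is the number of the current slot.

Once an attempt at $\mathbf r_{gi}$ succeeds, the agent makes no more attempts and Holds forever. It has then reached its goal.

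### C. Convergence to Goal

**Theorem 1.** *Let $N$ be arbitrary, and let (3) and Assumption 1 hold. Under the above protocol, run with a common clock, the following hold for all initial positions and headings.*

1. *Every agent reaches its goal in finite time.*
2. *The inputs are admissible and the position trajectories are continuously differentiable. There are finitely many mode switches, all at multiples of $\tau$, so there is no Zeno behavior.*
3. *If Assumption 3 also holds, the motion is safe.*

The proof first shows that all agents become isolated. The temporary goals then vacate the true goals, so that every agent can arrive.

*Proof.* **Late slots.** Let $M$ be the diameter of the set of all points $\mathbf a_j$ and $\mathbf r_{gj}$. At the start of slot $n$, each center $\mathbf c_j$ equals either $\mathbf r_{gj}$ or $\mathbf a_j+m^2d_m\mathbf e$ with $0\le m<n$. Hence $\operatorname{length}(S)\le M+n^2d_m$. Also, the temporary goal of slot $n$ is at distance at least $(2n-1)d_m-M$ from every center and every goal.

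Consequently there is $n_0$ such that, in each slot $n\ge n_0$, the budget $n^3$ satisfies (11), and the temporary goal is free and at distance at least $2d_m$ from all goals.

**All agents become isolated.** Let $U$ be the set of agents none of whose attempts ever succeeds. Between attempts, each $j\in U$ has center $\mathbf a_j$. By Lemma 2(b), all agents outside $U$ are isolated from some slot on.

Suppose $U\ne\emptyset$, and choose $i\in U$ for which $\mathbf a_i$ has the largest first coordinate. Along the ray $\mathbf a_i+s\mathbf e$, $s\ge0$, the distance to each $\mathbf a_j$ with $j\in U$ is nondecreasing. So the segment from $\mathbf a_i$ to a temporary goal enters no disc of an agent in $U$. By Lemma 3, a sufficiently late attempt by $i$ at a temporary goal succeeds, which is a contradiction.

Thus $U=\emptyset$, and all agents are isolated from some slot $n_1\ge n_0$ on. By Lemma 3, from then on every attempt with a free target succeeds.

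**All agents arrive.** Wait until every agent has owned two slots after $n_1$. Each agent has by then either reached its goal or succeeded in an attempt at a temporary goal in one of these slots. From then on, between attempts, every center is at its own goal or at a temporary goal of a slot $n\ge n_0$.

By (4) and the choice of $n_0$, such a center is at distance at least $2d_m$ from the goal of every other agent. Every goal is therefore free for its agent, and each remaining agent succeeds in its next attempt at its goal. This proves part 1.

**Inputs.** By part 1, only finitely many steps are made, after which all inputs are constant. Every step starts and ends at a multiple of $\tau$. Part 2 now follows from Lemma 1.

**Safety.** On $[0,\tau]$, equation (7) gives $\mathbf r_i-\mathbf r_j=\mathbf a_i-\mathbf a_j-r_c\mathbf w$, where $\mathbf w=\boldsymbol\nu(\psi_i)-\boldsymbol\nu(\psi_j)$. We have

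$$\|\mathbf w\|\le\min\{2,|\psi_i-\psi_j|\}\le\min\{2,|\theta_i(0)-\theta_j(0)|\}.$$

By Assumption 3, on this interval,

$$\|\mathbf r_i(t)-\mathbf r_j(t)\|\ge\|\mathbf r_i(0)-\mathbf r_j(0)\|-r_c\|\mathbf w(0)\|-r_c\|\mathbf w(t)\|\ge d_m.$$

By (9), the centers are pairwise at least $d_m$ apart at time $\tau$. Lemma 2(a) preserves this throughout every slot, and (9) transfers it back to the aircraft. This proves part 3. ∎

## VI. Counterexamples

Theorem 1 changes the control law of [1] and adds a hypothesis for safety. This section shows why both changes are made. Both examples use the simulation parameters of [1]:

$$v_{min}=1.2,\quad v_{max}=1.8,\quad \omega_{max}=0.5,\quad d_m=0.41,\quad R_c=1.64,\quad r_c=3. \tag{12}$$

### A. The Original Law Need Not Converge

The rules of [1, Sections III and V] that matter for two agents are the following.

- Agents start in mode $q_4$. There the speed is constant, with no prescribed initial value, and $\omega=-k(\theta-\varphi)+\dot\varphi$. Here $k>0$ and $\varphi$ is the bearing of the goal.
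- The loiter mode $q_5$ is entered only from $q_4$, and only when the distance $\rho$ to the goal equals $r_c$.
- Neighbors whose headings differ by less than a threshold $\theta_c$ switch to $q_3$ and fly straight. If the line joining them is more than $\arcsin(d_m/R_c)$ away from both headings, the slower takes speed $v_{min}$ and the faster $v_{max}$. They return to $q_4$ when they begin to separate.
- The only other exit from $q_4$ requires a neighbor that is already circling, or whose heading differs by at least $\theta_c$.

When the agents return to $q_4$, the guard leading to $q_3$ is still enabled. If enabled transitions were compulsory, the example below would switch infinitely often at that instant and never arrive. We use the favorable reading, in which separating agents remain in $q_4$.

**Proposition 1.** *Take the parameters (12) and any $k,\theta_c>0$. There is a two-agent instance satisfying Assumptions 1 and 2, with both agents starting outside their loiter circles, in which the law of [1] never brings agent 1 to the loiter mode. Its commanded turn rate becomes unbounded in finite time.*

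*Proof.* Let the goals be $(3.3,\varepsilon)$ and $(100,1.6)$, with $\varepsilon>0$ small. Consider the state

$$\mathbf r_1=(0,0),\quad \mathbf r_2=(-0.36,1.6),\quad \theta_1=\theta_2=0,\quad v_1=1.2,\quad v_2=1.8.$$

The distance between the agents equals $R_c$ and is strictly decreasing. Running mode $q_4$ backward for a short time therefore gives an initial state with the required properties. We measure time from the displayed state.

Both agents switch to $q_3$ and keep their speeds. At $t=0.6$ they are abreast, begin to separate, and return to $q_4$. Agent 1 is now at $(0.72,0)$, so $\rho=\sqrt{2.58^2+\varepsilon^2}<r_c$. It has crossed its loiter circle while in $q_3$.

In $q_4$, with $\beta=\theta_1-\varphi$, its motion satisfies

$$\dot\beta=-k\beta,\qquad \dot\rho=-1.2\cos\beta,\qquad \dot\varphi=-\frac{1.2\sin\beta}{\rho},$$

starting from $\beta_0=-\arctan(\varepsilon/2.58)\ne0$. Hence $\rho$ decreases to zero at a finite time $T$ and never equals $r_c$ again. Since $\beta$ has a nonzero limit at $T$, we get $|\omega_1|\to\infty$.

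It remains to check that no other mode intervenes before $T$. From $|d\varphi/d\rho|\le\tan|\beta_0|/\rho$ we obtain

$$|\varphi|\le|\beta_0|+\tan|\beta_0|\,\ln(3/\rho).$$

Thus $y_1=\varepsilon-\rho\sin\varphi=O(\varepsilon)$, uniformly up to time $T$. For $t\le2$ we have $\rho\ge0.9$, so $\theta_1=O(\varepsilon)$. Agent 2 flies straight, so the headings differ by less than $\theta_c$ until $t=2$. For $2\le t<T$ we have $x_2-x_1\ge0.84$ and $y_2-y_1=1.6+O(\varepsilon)$, so the agents are not neighbors. ∎

**Remark 3.** This particular failure might be removed by changing a guard, and we do not claim that every repair of the automaton fails to converge. The next obstruction applies to every control law.

### B. The Original Assumptions Do Not Ensure Safety

**Proposition 2.** *With the parameters (12), there are initial states of two agents satisfying Assumption 2 from which no admissible inputs give a safe motion.*

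*Proof.* Start the agents at $(0,0)$ and $(1.65,0)$, with headings $0$ and $\pi$. By time $t$, each heading has changed by at most $t/2$. Put $X=x_2-x_1$ and $Y=y_2-y_1$. For $t\le0.64$,

$$\dot X\le-2.4\cos(t/2),\qquad |\dot Y|\le3.6\sin(t/2)\le1.8\,t.$$

Thus $X(0.64)\le1.65-4.8\sin0.32<0.15$, so $X=0.15$ at some time $t<0.64$. At that time $|Y|\le0.9t^2<0.37$. The distance is then less than $\sqrt{0.15^2+0.37^2}<0.4<d_m$. ∎

## VII. Conclusions and Future Work

Circling in phase reduces the coordination problem of [1] to moving one point at a time among stationary discs. With a common clock, this gives an elementary proof of finite-time arrival for any number of aircraft under the hypotheses of [1], and of safety under Assumption 3. The result concerns the new protocol, since the corresponding statement for the printed law of [1] is false.

The short proof has a practical cost. The protocol is slow, its temporary goals can be far away, and each step is flown by feedforward with exact clocks and dynamics. We claim neither efficiency nor robustness. Natural next questions are whether distant agents can move concurrently with an equally short proof, and how far Assumption 3 can be weakened.
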